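\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P_2}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{On the observation power needed to control the law of a L\'evy-driven system}
\author{Claude}
\date{Autonomous unpublished manuscript}
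\maketitle

\begin{abstract}
A state is driven by an additive square-integrable L\'evy noise and by an unconstrained additive control. The controller sees only a sensor signal corrupted by white noise. When there is no other drift and the sensor may be designed, we determine exactly which laws with finite variance can be maintained, to arbitrary accuracy, with a given observation power. They are the laws whose entropy production under the noise does not exceed that power. This reduces the long-run mean-field type problem with a price on observation to a static variational problem, for any continuous cost of the law that is bounded below. The same holds for the variance cost with a quadratic control cost. For a linear drift, nondegenerate Brownian noise and positive $C^1$ densities, we characterize the flows of laws at which the entropy bound is attained. Under the same nondegeneracy and with no drift, jumps prevent uniformly bounded sensors from holding a law at the bound. Without jumps, we obtain an explicitly solvable problem for every prescribed bounded, Lipschitz, confining gradient sensor of class $C^1$.
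\end{abstract}

\noindent\textbf{Keywords:} mean-field type; partial information; jump diffusion; attainable laws; entropy production; duality formula; F\"ollmer drift

\medskip
\noindent\textbf{AMS subject classification} 93E20; 93E11; 60G51; 60H07; 94A34

\section{Introduction}

Fix integers $d,m\ge1$. On a probability space with a filtration $(\cF_t)$, consider an $\cF_t$-Brownian motion $(W_1,W_2)$ in $\R^d\times\R^m$ and an independent $\cF_t$-Poisson random measure $N$ with intensity $\nu(dz)dt$, $z\in\R^d_0=\R^d\setminus\{0\}$. We assume that $\int|z|^2\nu(dz)<\infty$ and put
\[
L(t)=\sigma W_1(t)+\int_0^t\int_{\R_0^d}z\,\tilde N(ds,dz),\qquad
\Sigma=\sigma\sigma^\top+\int_{\R_0^d}zz^\top\nu(dz).
\]
Here $\tilde N$ is the compensated measure and $\sigma$ is a $d\times d$ matrix, possibly zero. The state and the observation satisfy
\begin{align}
dx(t)&=\big(b(t,x(t))+v(t)\big)dt+dL(t),& \Law x(0)&=\mu_0,\label{state}\\
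dY(t)&=h(t)\,dt+dW_2(t),& Y(0)&=0.\label{obs}
\end{align}
A drift that involves $\E[x(t)]$ takes the form $b(t,x)$ as soon as the control has been chosen.

\begin{definition}\label{adm}
An \emph{admissible system} consists of a filtered space as above, an $\cF_0$-measurable $x(0)$, and processes $x,Y,v,h$ satisfying \eqref{state} and \eqref{obs}. The sensor signal $h$ is $\cF_t$-progressive, the control $v$ is a nonanticipative functional of $Y$, and $\E\int_0^T(|v|^2+|h|^2)dt<\infty$ for finite $T$. The \emph{observation energy} is
\[
\cC_T=\frac12\,\E\int_0^T|h(t)|^2dt,
\]
and the \emph{observation power} is $\limsup_{T\to\infty}\cC_T/T$.
\end{definition}

The definition covers the usual sensors $h(t,x(t))$ and also sensors with memory and feedback. Let $\cP$ be the space of laws on $\R^d$ with finite second moment, with the quadratic Wasserstein distance $\cW$. For $F:\cP\to\R$ and $\kappa>0$, set
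\begin{equation}\label{cost}
J=\limsup_{T\to\infty}\frac1T\Big(\int_0^TF(\Law x(t))\,dt+\kappa\,\cC_T\Big).
\end{equation}

\noindent\textit{Problem (MFC)}: Minimize $J$ over all admissible systems.

\medskip
Hu, Nualart and Zhou \cite{HNZ} consider partially observed jump diffusions with costs of the form $\E\,l(t,x(t),\E f(x(t)),v(t))$. They obtain necessary conditions for optimality. The state part of such a cost depends only on $\Law x(t)$. A prior question is therefore which laws a partially informed controller can produce, and how much observation each of them requires.

Our answer is given in terms of the entropy production of the noise. For a law $\mu$ with a smooth positive density $p$, it is
\begin{equation}\label{E}
\cE(\mu)=\frac12\int\frac{|\sigma^\top\nabla p|^2}{p}\,dx
+\int_{\R_0^d}\int p(x-z)\log\frac{p(x-z)}{p(x)}\,dx\,\nu(dz).
\end{equation}
Suppose that $b=0$ and that $\mu_0\in\cP$ has finite entropy. Theorem \ref{main} states that a law $\mu\in\cP$ can be maintained to arbitrary accuracy with power $R$ \emph{if and only if} $\cE(\mu)\le R$. This holds for all $\sigma$ and $\nu$ as above, and one scalar observation suffices in every dimension. For $F$ continuous and bounded below, it follows that
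\[
\inf J=\inf_{\mu\in\cP}\{F(\mu)+\kappa\,\cE(\mu)\}.
\]
The control is unconstrained, and it is not charged for in \eqref{cost}. For the variance cost of \cite{HNZ} we can add a quadratic control cost and still obtain the exact value (Proposition \ref{LQ}).

With a drift, the entropy balance still bounds from below the energy needed to follow a flow of laws. For $b=Ax$, Theorem \ref{flow} shows that the bound is attained under a convolution condition. That condition is also necessary when $\sigma$ is invertible and the densities are positive and $C^1$. It can fail for $A\ne0$, so the assumption $b=0$ in Theorem \ref{main} cannot simply be dropped.

The exact trade-offs between sensing and control closest to ours concern Gaussian noise and quadratic costs; see \cite[Chapter 16]{LS}, \cite{BB}, \cite{TSM} and \cite{TEM}. For non-Gaussian noise, Kostina and Hassibi \cite{KH} treat linear systems in discrete time with a quadratic cost. They use an entropy recursion and the entropy power inequality to obtain a lower bound, which they approach at high rates. Our formula is exact at every power, for non-Gaussian noise and for costs that need not be quadratic. Steering of Gaussian laws by output feedback is studied in \cite{CGP}, and steering of fully observed jump diffusions in \cite{ZC}.

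Several ingredients come from earlier work. Our lower bound is a version, with jumps and without regularity of the sensor or the control, of the entropy balances in \cite{MZ,MN,TL}. Its proof is patterned on the fluctuation identities of \cite{SU}. The upper bound combines the backward channel of Shannon's lower bound \cite{Be} with F\"ollmer's drift \cite{Fo}. In the limit of optimal systems the state is independent of the past observations. This is a Burke property in the sense of \cite{OY}; its information-theoretic uses include \cite{AV,GC}. Matching a cost to a given sensor, as we do in Section 4, follows the idea of \cite{GRV,GC}. To our knowledge, the exact characterization for L\'evy noise and the description of the cases of equality are new.

Section 2 collects the tools. Section 3 contains the main theorems and a linear-quadratic application. Section 4 deals with bounded and prescribed sensors, and ends with an explicit nonlinear example.

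\section{A brief review of entropy and duality formulas for L\'evy processes}

\subsection{Entropy}

We write $D(\cdot|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\Var$ for the trace of the covariance. For $\mu\in\cP$, let $H(\mu)=-\int p\log p\,dx$ if $\mu$ has a density $p$, and $H(\mu)=-\infty$ otherwise. We also write $H(X)$ for $H(\Law X)$. The following facts are standard.

(i) $H$ is upper semicontinuous on $\cP$, and $H(\mu)\le\frac d2\log(2\pi e\Var(\mu)/d)$.

(ii) $-H(\mu)=\sup_g\int\log g\,d\mu$, over probability densities $g$ with $\log g\in L^1(\mu)$.

(iii) If $X,Z\in L^2$ are independent, then $H(X+Z)\ge H(X)$. If $H(X)$ is finite, then $I(X+Z;Z)=H(X+Z)-H(X)$.

\subsection{Duality formulas and entropy production}

A \emph{test pair} consists of $a\in C_c^\infty(\R^d;\R^d)$ and $\beta\in C_c^\infty(\R^d\times\R_0^d)$. Let $S=y+L(\delta)$ with $y\in\R^d$. The two duality formulas of Malliavin calculus recalled in \cite[Section 2]{HNZ} reduce here to Gaussian integration by parts and Mecke's formula:
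\begin{equation}\label{duality}
\begin{aligned}
\E[a(S)\cdot W_1(\delta)]&=\delta\,\E[\dv(\sigma a)(S)],\\
\E\int_0^\delta\!\!\int\beta(S,z)N(dt,dz)&=\delta\,\E\int\beta(S+z,z)\,\nu(dz).
\end{aligned}
\end{equation}
To a test pair we attach the bounded Lipschitz function
\[
\Lambda_{a,\beta}(x)=\dv(\sigma a)(x)-\tfrac12|a(x)|^2
+\int\big(\beta(x+z,z)-e^{\beta(x,z)}+1\big)\nu(dz).
\]
For any probability measure $\mu$ we define
\begin{equation}\label{var}
\cE(\mu)=\sup_{a,\beta}\int\Lambda_{a,\beta}\,d\mu\in[0,\infty].
\end{equation}
The supremum may be restricted to a fixed countable family. It splits as $\cE_1+\cE_2$, the suprema over $a$ and over $\beta$.

By the Riesz representation theorem, $\cE_1(\mu)=\frac12\int|\sigma^\top\nabla p|^2/p\,dx$ when $\mu$ has a density $p\in W^{1,1}_{\rm loc}$. If $\sigma$ is invertible and $\cE_1(\mu)<\infty$, then $\mu$ has a density in $W^{1,1}$. By the variational formula for relative entropy, $\cE_2(\mu)=\int D(\mu*\delta_z\,|\,\mu)\,\nu(dz)$. Thus \eqref{var} extends \eqref{E}.

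Both parts are translation invariant, weakly lower semicontinuous, and satisfy Jensen's inequality for mixtures. In particular,
\begin{equation}\label{conv}
\cE(\mu*\lambda)\le\cE(\mu)\quad\text{for every probability measure }\lambda.
\end{equation}

\subsection{F\"ollmer's drift}

Let $\mathbb W$ be Wiener measure on $C([0,T];\R^m)$, and let $\zeta$ be a random element of a Polish space. We use the following results of \cite{Fo} (see also \cite{Le}), applied conditionally on $\zeta$.

(F1) Let $W$ be a Brownian motion in a filtration in which $\zeta$ is known at time $0$. If $dY=h\,dt+dW$ with $Y(0)=0$ and $h$ progressive, then
\[
D\big(\Law(\zeta,Y)\,\big|\,\Law\zeta\otimes\mathbb W\big)\le\tfrac12\,\E\int_0^T|h|^2dt.
\]

(F2) Conversely, suppose that this relative entropy is finite for a pair $(\zeta,Y)$. Then $Y$ has such a representation in the filtration generated by $\zeta$ and $Y$, with equality.

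\section{The observation energy needed to produce given laws}

The following assumptions hold from now on.

\begin{description}
\item[(A1)] $b$ is continuous, and $\nabla_xb$ exists and is bounded and continuous.
\item[(A2)] $\mu_0\in\cP$ has a density $p_0$, and $H(\mu_0)$ is finite.
\end{description}

For an admissible system, let $\cF^Y_t$ be the filtration generated by $Y$. Let $\pi_t$ be a predictable version of the conditional law of $x(t)$ given $\cF_t^Y$. By Jensen's inequality, $\E\,\cE(\pi_t)\ge\cE(\Law x(t))$.

\begin{lemma}\label{second}
For every admissible system and every square-integrable $\cF_T^Y$-measurable $U$,
\begin{equation}\label{ineq}
\E\int_0^T\big(\cE(\pi_t)+\dv b(t,x(t))\big)dt+H(\mu_0)-H(x(T)-U)\le\cC_T.
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=(x(0),W_1,N)$ and $\Q=\Law\zeta\otimes\mathbb W$. The increments of $(W_1,N)$ after time $t$ are independent of $\cF_t$ and of $W_2$ jointly. Hence $W_2$ is still a Brownian motion when $\zeta$ is added to $\cF_0$. By (F1) and the entropy inequality,
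\begin{equation}\label{DV}
\E\log M\le\cC_T
\end{equation}
whenever $M=M(\zeta,Y)\ge0$, $\E_\Q M\le1$ and $\E|\log M|<\infty$. Under $\Q$ we define $x$ by solving \eqref{state} pathwise. We set $v=0$ on the paths $Y$ for which $v$ is not integrable.

Let $(a_t,\beta_t)$ be an $\cF^Y_t$-predictable step process on a dyadic partition of $[0,T]$, with values in a finite set of test pairs. Take a finer dyadic grid $t_n=n\delta$. Write $(a_n,\beta_n)$ for the value on $(t_n,t_{n+1}]$, $\Delta_n$ for increments over that interval, and $x_n=x(t_n)$. Set
\begin{align*}
f_n={}&a_n(x_{n+1})\cdot\Delta_nW_1-\tfrac\delta2|a_n(x_{n+1})|^2\\
&+\int_{t_n}^{t_{n+1}}\!\!\int\beta_n(x_{n+1},z)N(dt,dz)
-\delta\int\big(e^{\beta_n(x_{n+1},z)}-1\big)\nu(dz).
\end{align*}
The integral against $N$ is a finite sum. For a probability density $g$ with $\log g(x(T)-U)$ integrable, let
\[
M=\frac{g(x(T)-U)}{p_0(x(0))}\exp\Big(\sum_nf_n+\int_0^T\dv b(t,x(t))\,dt\Big).
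\]

We claim that $\E_\Q M\le1$. For fixed $Y,W_1,N$, the map $x(0)\mapsto x(T)$ is a diffeomorphism with Jacobian $\exp\int_0^T\dv b\,dt$. Changing variables gives
\[
\E_\Q[M\,|\,Y]\le\int g(y-U)\,\E_\Q\Big[\prod_ne^{f_n}\,\Big|\,Y\Big]dy,
\]
where on the right the state equation is solved backward from $x(T)=y$. Then $x_{n+1}$ depends only on $y$, $Y$ and the noise after $t_{n+1}$. Given these, $e^{f_n}$ has mean one. We integrate the noise on the intervals $n=0,1,\dots$ in this order and find that the inner expectation is one. This proves the claim.

Next we compute $\sum_n\E f_n$ under the original probability. Let $S_n=x_n+\Delta_nL$. Since $b+v$ is square integrable, $\sum_n\E|x_{n+1}-S_n|^2\le C\delta$. Replacing $x_{n+1}$ by $S_n$ in $f_n$ therefore changes $\sum_n\E f_n$ by at most
\[
C\sqrt\delta\sum_n\|x_{n+1}-S_n\|_{L^2}=O(\sqrt\delta).
\]
Applying \eqref{duality} conditionally on $\cF_{t_n}$, we get
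\[
\sum_n\E f_n=\delta\sum_n\E\Lambda_{a_n,\beta_n}(S_n)+O(\sqrt\delta)
\longrightarrow\E\int_0^T\!\!\int\Lambda_{a_t,\beta_t}\,d\pi_t\,dt
\]
as $\delta\to0$. We insert this in \eqref{DV} and optimize over $g$ by (ii). The result is \eqref{ineq} with $\int\Lambda_{a_t,\beta_t}d\pi_t$ in place of $\cE(\pi_t)$.

By approximation in measure, the same inequality holds for every predictable process with values in a finite set of test pairs. Enumerate the countable family in \eqref{var}, starting with $(0,0)$. At each time choose, among the first $j$ pairs, the one that maximizes $\int\Lambda_{a,\beta}\,d\pi_t$. Monotone convergence as $j\to\infty$ gives \eqref{ineq}.
\end{proof}

In the next three lemmas $b(t,x)=Ax$ for a constant matrix $A$. We denote by $\mu P_t$ the law at time $t$ of the uncontrolled state started from $\mu$. The first lemma is an inequality of de Bruijn type.

\begin{lemma}\label{deB}
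If $\mu\in\cP$ and $\int_0^t\cE(\mu P_s)\,ds<\infty$, then
\[
H(\mu P_t)\le H(\mu)+t\tr A+\int_0^t\cE(\mu P_s)\,ds.
\]
\end{lemma}

\begin{proof}
Convolving $\mu$ with a Gaussian law does not decrease the left side, by (iii), and does not increase the integral, by \eqref{conv}. In view of (i), we may assume that $\mu$ is such a convolution.

Let $X\sim\mu$ be independent of $L$, and let $q_s$ be the density of $X+\int_0^se^{-Au}dL(u)$. It is positive. It is bounded and integrable together with all its spatial derivatives, uniformly in $s$. With $B=e^{-As}$,
\[
\partial_sq=\tfrac12\tr(B\sigma\sigma^\top B^\top\nabla^2q)
+\int\big(q(\cdot-Bz)-q+Bz\cdot\nabla q\big)\nu(dz).
\]
For $\eta>0$ let $G(u)=(u+\eta)\log(u+\eta)-\eta\log\eta$. Integration by parts and translation invariance of Lebesgue measure give
\begin{align*}
-\frac d{ds}\int G(q)\,dx={}&\frac12\int G''(q)\,|\sigma^\top B^\top\nabla q|^2dx\\
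&+\iint\Big(G(q(x-Bz))-G(q)-G'(q)\big(q(x-Bz)-q\big)\Big)dx\,\nu(dz).
\end{align*}
Since $G''(u)\le1/u$, the right side is at most the same expression with $u\log u$ in place of $G$. That expression equals $\cE(\mu P_s)$, because $\mu P_s$ is the image of $q_s\,dx$ under $e^{As}$. We integrate in $s$ and let $\eta\downarrow0$, using monotone convergence. It remains to note that $H(\mu P_t)=H(q_t)+t\tr A$.
\end{proof}

The following construction turns a sequence of couplings into an admissible system, with no loss of energy.

\begin{lemma}\label{scheme}
Let $0<\delta\le1$ and $t_n=n\delta$. Let $m_0=\mu_0$ and $m_1,m_2,\dots\in\cP$. For $n\ge1$, let $\Gamma_n$ be the law of a pair $(X_n,Z_n)$ such that
\[
X_n\sim m_{n-1}P_\delta,\qquad X_n-Z_n\sim m_n,\qquad i_n:=I(X_n;Z_n)<\infty.
\]
Put $X_0=x(0)$, $Z_0=Z_{-1}=0$ and $i_0=0$. There is an admissible system that spends the energy $i_n$ on $[t_n,t_{n+1}]$ and satisfies, on that interval,
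\begin{equation}\label{close}
\cW(\Law x(t),m_n)\le C\big(\sqrt\delta+\delta\|X_n-Z_n\|_{L^2}+\|Z_n\|_{L^2}+\|Z_{n-1}\|_{L^2}\big).
\end{equation}
The constant $C$ depends only on $A$ and $\Sigma$.
\end{lemma}

\begin{proof}
Let $\rho_n(x,z)$ be the density of $\Gamma_n$ with respect to the product of its marginals. Choose a Borel map $\Psi_n:\R^m\to\R^d$ that sends the law $\mathcal N(0,\delta I)$ to the second marginal. Set $\rho_0=1$ and $\Psi_0=0$.

We build the system one interval at a time, using the Ionescu-Tulcea theorem. Suppose that the history up to $t_n$ has been constructed and determines a variable $X_n$ with the required law. Given that history, draw the increments of $(W_1,N)$ on $[t_n,t_{n+1}]$ with their usual law. Independently of them, draw the increment path $y$ of $Y$ from the law
\[
\rho_n\big(X_n,\Psi_n(y(\delta))\big)\,\mathbb W(dy).
\]
Then define
\[
Z_n=\Psi_n\big(Y(t_{n+1})-Y(t_n)\big),\qquad
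X_{n+1}=e^{A\delta}(X_n-Z_n)+\int_{t_n}^{t_{n+1}}e^{A(t_{n+1}-s)}dL(s).
\]
For $n\ge1$ the pair $(X_n,Z_n)$ has law $\Gamma_n$. It is independent of the last integral, so $X_{n+1}\sim m_nP_\delta$ and the induction continues.

Apply (F2) on $[t_n,t_{n+1}]$ with $\zeta=X_n$. It gives $dY=h\,dt+dW_2$ with energy $\E\log\rho_n(X_n,Z_n)=i_n$. The conditional law of the new increments depends on the past only through $X_n$, and the two draws are conditionally independent. Hence $(W_1,W_2)$ is a Brownian motion and $N$ is a Poisson random measure in the filtration generated by $x(0),W_1,N,Y$.

On $(t_n,t_{n+1}]$ use the control
\[
v(t)=-\delta^{-1}e^{A(t-t_{n-1})}Z_{n-1}.
\]
It is square integrable and depends only on $Y$ up to $t_n$. By induction, on the same interval,
\[
x(t)=e^{A(t-t_n)}X_n+\int_{t_n}^te^{A(t-s)}dL(s)+\frac{t_{n+1}-t}{\delta}\,e^{A(t-t_{n-1})}Z_{n-1}.
\]
Comparing $x(t)$ with $X_n-Z_n$ in $L^2$ proves \eqref{close}.
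\end{proof}

The sensor in this construction uses only the last sampled state $x(t_n)$ and the past observations.

Now let $\boldsymbol\mu=(\mu_t)_{0\le t\le T}$ be a continuous curve in $\cP$ that starts at $\mu_0$. The \emph{error} of a system is $\sup_{t\le T}\cW(\Law x(t),\mu_t)$. Define
\begin{align}
\cI(\boldsymbol\mu)&=\lim_{\eta\downarrow0}\ \inf\{\cC_T:\text{ the error is at most }\eta\},\label{I}\\
\cS(\boldsymbol\mu)&=H(\mu_0)-H(\mu_T)+\int_0^T\Big(\cE(\mu_t)+\int\dv b(t,\cdot)\,d\mu_t\Big)dt.\notag
\end{align}

\begin{lemma}\label{rigid}
Let $\sigma$ be invertible, let every $\mu_t$ have a positive $C^1$ density, and let $\cS(\boldsymbol\mu)<\infty$. Consider a sequence of systems, indexed by $j$, whose errors tend to $0$ and whose energies tend to $\cS(\boldsymbol\mu)$. Along a subsequence, for almost every $t$, $\pi^j_t\to\mu_t$ weakly in probability. For such $t$ and every $s<t$, the variables
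\[
Z^j=-\int_s^te^{A(t-u)}v^j(u)\,du
\]
are tight, and each of their limit laws $\lambda$ satisfies $\mu_sP_{t-s}=\mu_t*\lambda$.
\end{lemma}

\begin{proof}
Lemma \ref{second} with $U=0$ and (i) give
\[
\limsup_j\int_0^T\E\,\cE(\pi^j_t)\,dt\le\int_0^T\cE(\mu_t)\,dt<\infty.
\]
Jensen's inequality and lower semicontinuity give $\liminf_j\E\,\cE(\pi_t^j)\ge\cE(\mu_t)$. Therefore $\E\,\cE(\pi_t^j)\to\cE(\mu_t)$ in $L^1(0,T)$, and almost everywhere along a subsequence.

Fix a time $t$ at which this convergence holds with a finite limit. The random measures $\pi_t^j$ are tight because their means converge. Any limit in law $\pi$ satisfies $\E\pi=\mu_t$ and $\E\,\cE(\pi)\le\cE(\mu_t)$. Since $\E\,\cE_2(\pi)\ge\cE_2(\mu_t)$, we obtain $\E\,\cE_1(\pi)\le\cE_1(\mu_t)$. In particular $\pi$ almost surely has a density $q\in W^{1,1}$. If $p$ is the density of $\mu_t$, then $\E q=p$ and $\E\nabla q=\nabla p$. Expanding the square yields
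\[
\frac12\,\E\int\Big|\sigma^\top\Big(\frac{\nabla q}{q}-\frac{\nabla p}{p}\Big)\Big|^2q\,dx
=\E\,\cE_1(\pi)-\cE_1(\mu_t)\le0.
\]
Thus $\nabla(q/p)=0$, so $\pi=\mu_t$ almost surely. This proves the first assertion.

The law of $x^j(t)+Z^j$ is $(\Law x^j(s))P_{t-s}$, which tends to $\mu_sP_{t-s}$. Hence the $Z^j$ are tight. They are measurable with respect to the observations up to $t$. For bounded continuous $\varphi,\psi$ we therefore have
\[
\E[\varphi(x^j(t))\psi(Z^j)]=\E\Big[\psi(Z^j)\int\varphi\,d\pi^j_t\Big]
=\E\psi(Z^j)\int\varphi\,d\mu_t+o(1).
\]
So $x^j(t)$ and $Z^j$ are independent in the limit, and the second assertion follows.
\end{proof}

We can now describe when the entropy balance gives the true cost of a flow.

\begin{theorem}\label{flow}
Under (A1) and (A2), $\cI(\boldsymbol\mu)\ge\cS(\boldsymbol\mu)$. Suppose in addition that $b=Ax$ and $\cS(\boldsymbol\mu)<\infty$, and consider the condition
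\begin{equation}\label{factor}
\text{for all }0\le s<t\le T\text{ there is a law }\lambda_{s,t}\text{ with }\ \mu_sP_{t-s}=\mu_t*\lambda_{s,t}.
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{factor} holds, then $\cI(\boldsymbol\mu)=\cS(\boldsymbol\mu)$.
\item[(b)] If $\sigma$ is invertible and every $\mu_t$ has a positive $C^1$ density, then $\cI(\boldsymbol\mu)=\cS(\boldsymbol\mu)$ implies \eqref{factor}.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality follows from Lemma \ref{second} with $U=0$, the semicontinuity of $H$ and $\cE$, and Fatou's lemma.

(a) Take $\delta=T/k\le1$ and $m_n=\mu_{t_n}$ for $n\le k$. Let $\Gamma_n$ be the law of $(X'+Z,Z)$, where $X'\sim m_n$ and $Z\sim\lambda_{t_{n-1},t_n}$ are independent. For $n>k$ take $Z_n=0$. By \eqref{factor} and \eqref{conv}, $\cE(\mu_sP_{t-s})\le\cE(\mu_t)$. So (iii) and Lemma \ref{deB} give
\[
H(m_n)\le H(m_{n-1}P_\delta)\le H(m_{n-1})+\int_{t_{n-1}}^{t_n}\big(\tr A+\cE(\mu_t)\big)dt.
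\]
Since $H(\mu_T)$ is finite, backward induction shows that all these entropies are finite. By (iii),
\[
\sum_{n=1}^ki_n=\sum_{n=1}^k\big(H(m_{n-1}P_\delta)-H(m_n)\big)\le\cS(\boldsymbol\mu).
\]
The mean and variance of $Z_n$ are the differences between those of $m_{n-1}P_\delta$ and those of $m_n$. The curve is uniformly continuous in $\cP$, so $\max_n\|Z_n\|_{L^2}\to0$ as $k\to\infty$. Lemma \ref{scheme} now gives systems with energy at most $\cS(\boldsymbol\mu)$ and with errors tending to zero.

(b) Lemma \ref{rigid} gives \eqref{factor} for almost every $t$ and all $s<t$. For any other $t>s$, take such times $t'\to t$. The laws $\lambda_{s,t'}$ are tight, and any limit serves as $\lambda_{s,t}$.
\end{proof}

\begin{remark}\label{rem}
Consider a constant flow $\mu_t=\mu$, where $H(\mu)$ and $\cE(\mu)$ are finite.

If $A=0$, then \eqref{factor} always holds, with $\lambda_{s,t}=\Law L(t-s)$. So $\cI=T\cE(\mu)$.

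If $d=1$ and $A>0$, then \eqref{factor} holds for self-decomposable $\mu$. Indeed, self-decomposability says that $\mu$ is a convolution factor of the law of $e^{At}X$, where $X\sim\mu$. In this case $\cI=T(A+\cE(\mu))$.

Let $d=1$, $A\ne0$ and $\sigma\ne0$, and let $\mu$ have characteristic function $\hat\mu(\theta)=e^{-\theta^2/2}\cos\theta$. The characteristic function of the noise never vanishes. So \eqref{factor} would force $\cos(e^{At}\pi/2)=0$ for all small $t$, which is false. Here $\cI>T(A+\cE(\mu))$.
\end{remark}

Call $\mu\in\cP$ \emph{sustainable with power} $R\in[0,\infty)$ if, for every $\eta>0$, some admissible system has power at most $R$ and satisfies $\limsup_{t\to\infty}\cW(\Law x(t),\mu)\le\eta$. The following is our main result.

\begin{theorem}\label{main}
Let $b=0$ and let (A2) hold.
\begin{enumerate}
\item[(a)] A law $\mu\in\cP$ is sustainable with power $R$ if and only if $\cE(\mu)\le R$.
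\item[(b)] If $F$ is continuous on $\cP$ and bounded below, the value of Problem (MFC) is
\[
\inf J=\inf_{\mu\in\cP}\{F(\mu)+\kappa\,\cE(\mu)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $U=\int_0^Tv\,dt$ in Lemma \ref{second}. Then $x(T)-U=x(0)+L(T)$ has variance $O(1+T)$. By (i), every admissible system satisfies
\begin{equation}\label{long}
\int_0^T\cE(\Law x(t))\,dt\le\E\int_0^T\cE(\pi_t)\,dt\le\cC_T+C\log(2+T).
\end{equation}
This gives the lower bound in (b). If $\mu$ is sustainable with power $R$, it also shows that the infimum of $\cE$ over each neighborhood of $\mu$ is at most $R$. Hence $\cE(\mu)\le R$ by lower semicontinuity.

Conversely, let $\cE(\mu)<\infty$ and put $\mu'=\mu*\mathcal N(0,\delta I)$. Then $H(\mu')$ is finite. We apply Lemma \ref{scheme} with $m_n=\mu'$ for all $n\ge1$. In both couplings below, $X'\sim\mu'$ is independent of the other variable.

Let $\Gamma_1$ be the law of $(X,X-X')$ with $X\sim\mu_0P_\delta$. Then $i_1=H(X-X')-H(\mu')<\infty$. For $n\ge2$, let $\Gamma_n$ be the law of $(X'+Z,Z)$ with $Z\sim\Law L(\delta)$. Lemma \ref{deB} and \eqref{conv} give
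\[
i_n=H(\mu'P_\delta)-H(\mu')\le\delta\,\cE(\mu),\qquad n\ge2.
\]
The resulting system has power at most $\cE(\mu)$. By \eqref{close},
\[
\sup_{t\ge3\delta}\cW(\Law x(t),\mu)\le C_\mu\sqrt\delta.
\]
Letting $\delta\to0$ completes (a). By continuity of $F$, it also completes (b).
\end{proof}

\begin{remark}
Let $\nu=0$ and let $\sigma$ be a positive scalar. Let $F(\mu)=\int l\,d\mu$, where $l$ is continuous, bounded below and of at most quadratic growth. If $\mu=\psi^2dx$ with $\psi\ge0$, then $\cE(\mu)=2\sigma^2\int|\nabla\psi|^2dx$. So the value of Problem (MFC) with $b=0$ is the bottom of the spectrum of $-2\kappa\sigma^2\Delta+l$.
\end{remark}

\medskip
\noindent\textbf{An application to a linear-quadratic problem with jumps}

\medskip
We take a long-run version of the variance criterion in \cite{HNZ}, with additive noise and a price on observation. Let $r>0$, let $M(t)$ be a bounded deterministic benchmark, and set
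\[
J_{\rm LQ}=\limsup_{T\to\infty}\frac1T\,\E\int_0^T
\Big(r^2|x(t)-\E x(t)|^2+|v(t)-M(t)|^2+\frac\kappa2|h(t)|^2\Big)dt.
\]

\begin{proposition}\label{LQ}
If $b=0$ and (A2) holds, then
\[
\inf J_{\rm LQ}=r\tr\Sigma+\inf_{\mu\in\cP}\{r^2\Var(\mu)+\kappa\,\cE(\mu)\}.
\]
\end{proposition}

\begin{proof}
If $dx^\circ=v^\circ dt+dL$ with square-integrable data, It\^o's formula gives
\begin{equation}\label{square}
\begin{aligned}
\E\int_0^T\big(r^2|x^\circ|^2+|v^\circ|^2\big)dt={}&rT\tr\Sigma+\E\int_0^T|v^\circ+rx^\circ|^2dt\\
&+r\,\E|x^\circ(0)|^2-r\,\E|x^\circ(T)|^2.
\end{aligned}
\end{equation}
For the lower bound take $x^\circ=x-\E x$ and $v^\circ=v-\E v$. Then $\E|v-M|^2\ge\E|v^\circ|^2$. Since $v$ is adapted to $Y$, we also have $\E|v^\circ+rx^\circ|^2\ge r^2\,\E\Var(\pi_t)$. If $J_{\rm LQ}<\infty$, then $\E|x^\circ(T)|^2$ is bounded along some sequence $T\to\infty$. We add \eqref{square} to $\kappa$ times the second inequality in \eqref{long}, divide by $T$, and pass to the limit along that sequence.

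For the upper bound, let $\mu$ be centered with $\cE(\mu)<\infty$. Take the system constructed in Theorem \ref{main}, and call its state $e$ and its control $w$. Keep its $h$ and $Y$. Solve $\dot y=-ry-w$ with $y(0)=0$, and use the control $v=M-ry$. The new state is $e+y+\int_0^tM\,ds$. Apply \eqref{square} to $x^\circ=e+y$ and $v^\circ=-ry$, for which $v^\circ+rx^\circ=re$. This gives
\[
J_{\rm LQ}\le r\tr\Sigma+r^2\Var(\mu)+\kappa\,\cE(\mu)+O(\sqrt\delta).\qedhere
\]
\end{proof}

The term $r\tr\Sigma$ is the value under full observation, and it depends only on the covariance of the noise. The second term distinguishes jumps from diffusion. Let $d=1$. For standard Brownian noise it equals $r\sqrt{2\kappa}$, by the Cram\'er--Rao inequality. Now take a compensated standard Poisson noise, which has the same variance. The geometric law with ratio $\kappa<1$ has variance $\kappa/(1-\kappa)^2$ and $\cE=\log(1/\kappa)$. So the second term is only $O(\kappa\log(1/\kappa))$ as $\kappa\to0$.

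\section{Bounded and prescribed sensors}

The Malliavin calculus approach of \cite{HNZ} assumes a bounded sensor. We now ask whether such sensors can reach the value $T\cE(\mu)$ of Remark \ref{rem}. Let $\cI_K$ be defined as in \eqref{I}, with the additional constraint $|h|\le K$.

\begin{theorem}\label{jumps}
Let $b=0$, let $\sigma$ be invertible and let $\nu\ne0$. Suppose that $\mu=\mu_0$ satisfies (A2), has a positive $C^1$ density, and has $\cE(\mu)<\infty$. Then, for the constant flow $\mu$ and every finite $K$,
\[
\cI_K>T\cE(\mu).
\]
\end{theorem}

\begin{proof}
Otherwise there is a sequence of systems as in Lemma \ref{rigid} with $|h^j|\le K$. Fix $\theta$ small enough that $\hat\mu(\theta)\hat\mu(2\theta)\ne0$. Let $\phi^j_t$ be the conditional expectation of $e^{i\theta\cdot(x(0)+L(t))}$ given the observations up to $t$ in the $j$th system.

By the filtering equation \cite[Theorem 8.1]{LS}, $\phi^j$ is an It\^o process driven by the innovation Brownian motion. Its drift is bounded uniformly in $j$. Its diffusion coefficient is the conditional covariance of the exponential with $h^j$, and is bounded by $2K$. Hence
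\[
\E|\phi^j_t-\phi^j_s|^4\le C(t-s)^2
\]
uniformly in $j$.

Take $s<t$ in the set of full measure given by Lemma \ref{rigid}. Then
\[
|\phi^j_t-\phi^j_s|=\big|e^{i\theta\cdot Z^j}\hat\pi^j_t(\theta)-\hat\pi^j_s(\theta)\big|.
\]
Let $Z$ be a limit in law of $Z^j$. We have $\mu*\Law Z=\mu*\Law L(t-s)$. So $Z$ and $L(t-s)$ have the same characteristic function at $\pm\theta$ and $\pm2\theta$. These values determine $\E|e^{i\theta\cdot Z}-1|^4$. Passing to the limit, we get
\[
|\hat\mu(\theta)|^4\,\E\big|e^{i\theta\cdot L(t-s)}-1\big|^4\le C(t-s)^2.
\]
Divide by $t-s$ and let $t-s\to0$. The function $|e^{i\theta\cdot x}-1|^4$ vanishes to fourth order at $0$, so only the jump part of the generator contributes. Thus $\int|e^{i\theta\cdot z}-1|^4\nu(dz)=0$ for all small $\theta$. This forces $\nu=0$, a contradiction.
\end{proof}

Without jumps, a fixed sensor and a linear feedback can reach the entropy bound in the long run. We show this under the following assumptions, which also allow a nonlinear drift.

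\begin{description}
\item[(H1)] $\nu=0$, $m=d$, and $\sigma$ is a positive scalar.
\item[(H2)] The sensor signal is $h(x(t))$, where $h=\nabla\Phi$ is prescribed and $\Phi\in C^2(\R^d)$. Both $h$ and $\nabla h$ are bounded, and $x\cdot h(x)\ge c|x|-C$ for some $c,C>0$.
\item[(H3)] $b(t,x)=\alpha h(x)$ for some $\alpha\in\R$.
\end{description}

Let $\gamma$ be the positive root of the Riccati equation $\gamma^2-2\alpha\gamma=\sigma^2$. Let $\mu^*$ be the probability measure proportional to $e^{-\Phi/\gamma}dx$. For $0<\varepsilon\le1$, consider the control
\begin{equation}\label{fb}
v^\varepsilon(t)=-\frac\gamma\varepsilon\int_0^te^{-(t-s)/\varepsilon}\,dY(s).
\end{equation}

\begin{theorem}\label{fixed}
Assume (A2) and (H1)--(H3). Every admissible control satisfies
\begin{equation}\label{uncert}
\liminf_{T\to\infty}\frac1T\int_0^T\Big(\Var h(x(t))-\gamma\,\E\dv h(x(t))\Big)dt\ge0.
\end{equation}
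Under $v^\varepsilon$, for every bounded continuous $\varphi$,
\begin{equation}\label{gibbs}
\lim_{\varepsilon\to0}\limsup_{T\to\infty}\Big|\frac1T\int_0^T\E\varphi(x(t))\,dt-\int\varphi\,d\mu^*\Big|=0.
\end{equation}
The long-run problem with the mean-field running cost in \eqref{uncert} therefore has value zero, and the controls $v^\varepsilon$ form a minimizing family.
\end{theorem}

\begin{proof}
Put $\omega=\gamma-\alpha=\sqrt{\alpha^2+\sigma^2}$. Then $\sigma^2+\gamma^2=2\gamma\omega$ and $\alpha+\sigma^2/\gamma=\omega$.

Let $c(t)=\E h(x(t))$. Subtracting $\int_0^tc\,ds$ from $Y$ gives an admissible system with the same state and with sensor signal $h(x(t))-c(t)$. Apply Lemma \ref{second} to it with $U=\int_0^Tv\,dt$. The variance of $x(T)-U$ is $O(1+T^2)$, so
\[
\int_0^T\big(\cE(\Law x(t))+\alpha\,\E\dv h(x(t))\big)dt
\le\frac12\int_0^T\Var h(x(t))\,dt+C\log(2+T).
\]
By cutoff and mollification, the field $a=\sigma(h-c(t))/\gamma$ may be used in \eqref{var}. It gives
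\[
\cE(\Law x(t))\ge\frac{\sigma^2}{\gamma}\,\E\dv h(x(t))-\frac{\sigma^2}{2\gamma^2}\Var h(x(t)).
\]
Together, these two inequalities yield
\[
\frac\omega\gamma\int_0^T\big(\Var h(x(t))-\gamma\,\E\dv h(x(t))\big)dt\ge-C\log(2+T).
\]
This proves \eqref{uncert}.

Now use \eqref{fb} and put $\eta=-\varepsilon v^\varepsilon$. The pair $(x,\eta)$ solves a Lipschitz stochastic differential equation, so the closed loop has a strong solution and is admissible. Since $h$ is bounded, $\sup_t\E|\eta(t)|^2\le C\varepsilon$. The process $y=x-\eta$ satisfies
\[
dy=-\omega h(x)\,dt+\sigma\,dW_1-\gamma\,dW_2.
\]
It\^o's formula for $|y|^2$ and (H2) show that $\limsup_TT^{-1}\int_0^T\E|x(t)|\,dt\le C$, uniformly in $\varepsilon$. Hence the time-averaged laws of $x$ are tight, and so is the set of their limits as $\varepsilon$ varies.

For $\varphi\in C_c^\infty(\R^d)$, It\^o's formula gives
\[
\frac1T\,\E\int_0^T\big(\gamma\Delta\varphi(y)-h(x)\cdot\nabla\varphi(y)\big)dt\longrightarrow0.
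\]
Replacing $y$ by $x$ costs $O(\sqrt\varepsilon)$. Every limit $\bar\mu$, as $T\to\infty$ and then $\varepsilon\to0$, therefore satisfies
\[
\int(\gamma\Delta\varphi-\nabla\Phi\cdot\nabla\varphi)\,d\bar\mu=0,\qquad\varphi\in C_c^\infty(\R^d).
\]
By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, such a probability measure is invariant for the diffusion generated by $\gamma\Delta-\nabla\Phi\cdot\nabla$. This diffusion is nondegenerate, and its only invariant law is $\mu^*$. This proves \eqref{gibbs}.

Finally, $\Var h(x(t))\le\E|h(x(t))|^2$, and integration by parts gives $\int(|h|^2-\gamma\dv h)\,d\mu^*=0$. The last assertion follows from \eqref{gibbs}.
\end{proof}

\begin{remark}
For $\alpha=0$ we have $\gamma=\sigma$ and $\frac12\int|h|^2d\mu^*=\cE(\mu^*)$. As $\varepsilon\to0$, the fixed sensor thus maintains $\mu^*$ on time average at the least power allowed by \eqref{long}. No sensor with memory or feedback does better.
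\end{remark}

\medskip
\noindent\textbf{Application}

\medskip
For a saturating sensor, Theorem \ref{fixed} solves a natural regulation problem. Let $d=1$ and $K,\sigma>0$, and consider
\[
dx(t)=\big(\alpha K\tanh x(t)+v(t)\big)dt+\sigma\,dW_1(t),\qquad
dY(t)=K\tanh x(t)\,dt+dW_2(t).
\]

\begin{proposition}
Assume (A2) and let $\gamma=\alpha+\sqrt{\alpha^2+\sigma^2}$. Over all admissible controls,
\[
\inf_v\ \limsup_{T\to\infty}\frac1T\,\E\int_0^T\tanh^2x(t)\,dt=\frac{\gamma}{K+\gamma}.
\]
The controls \eqref{fb} form a minimizing family. The limiting law in \eqref{gibbs} has density proportional to $(\cosh x)^{-K/\gamma}$.
\end{proposition}

\begin{proof}
Here $\Phi=K\log\cosh x$, and $h^2-\gamma h'=K\big((K+\gamma)\tanh^2x-\gamma\big)$. The lower bound follows from \eqref{uncert} and $\E h^2\ge\Var h$. The upper bound follows from \eqref{gibbs}.
\end{proof}

\end{document}
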